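# Sampling Kaczmarz Motzkin Methods with Momentum: Exact Parameter Range, Sharp Rate & Limits of Acceleration

Claude

*Autonomous unpublished manuscript*

## Abstract

Morshed, Islam and Noor-E-Alam introduced two momentum variants, GSKM and PASKM, of the *Sampling Kaczmarz Motzkin* (SKM) method for $Ax\le b$. Their linear convergence theorems require the extrapolation to vanish as the system becomes ill-conditioned. We remove this restriction for every sample size. Both methods are governed by one number, the effective projection parameter $s$, which equals $\delta/(1+\xi)$ for GSKM. They converge linearly in mean square on every consistent system if $s<2$, and they diverge on some system if $s>2$. In the extrapolating regime the rate is $1-(1-o(1))\,s(2-s)\mu$ as the error bound constant $\mu$ tends to zero, and the coefficient $s(2-s)$ is optimal. We also prove that, with one sampled row per iteration, no choice of constant parameters gives PASKM the accelerated rate known for linear equations.

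## 1 Introduction

This paper concerns the *Linear Feasibility* problem
$$Ax\le b,\qquad A\in\mathbb R^{m\times n},\ b\in\mathbb R^m, \tag{1}$$
with rows of unit length. Let $L$ be its Hoffman constant and let $\mu_1=1/(mL^2)$. We first recall what is known about projection methods for (1).

**Sampling Kaczmarz Motzkin (SKM).** The randomized Kaczmarz method [2, 3] projects onto a random constraint, and the Motzkin method [4] projects onto the most violated one. The SKM method of De Loera, Haddock and Needell [5] uses the most violated of $\beta$ sampled constraints. With projection parameter $0<\delta<2$, it reduces the expected squared distance to the feasible region by the factor $1-\delta(2-\delta)\mu_1$ per iteration.

**Momentum in SKM.** For linear *equations*, Nesterov momentum improves the Kaczmarz rate to $1-\Omega(1/(mL))$ [7], even with constant parameters [8]. This motivated a variant of SKM with varying parameters [9], followed by the constant-parameter methods GSKM and PASKM of Morshed, Islam and Noor-E-Alam [1], the work closest to ours. Their experiments favor GSKM with $\xi=-0.1$ or $-0.2$ when $\delta<1$. However, the range of negative $\xi$ in their linear convergence theorem shrinks to zero with $\mu_1$, and the resulting rate is never better than that of SKM. To our knowledge, the mean-square linear convergence results for the heavy ball variants [10, 11, 12] have a similar restriction.

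**Momentum in stochastic gradient methods.** It is well known that momentum can be viewed as averaging. The sequence $w_k$ used below appears in [13, 12, 1]. Telescoping function values along an averaged sequence is an idea from [14, 15, 16], and is related to the multipliers of Zames and Falb [17]. Failures of stochastic heavy ball and Nesterov methods on quadratic problems are shown in [18, 19]. Those results do not decide the question for PASKM, which has one more degree of freedom and does accelerate on equations.

In this work we find the parameter range of GSKM and PASKM up to its boundary, and their worst-case rate to first order in the extrapolating regime. We then show that acceleration does not carry over from equations to inequalities. Methods that also compute full gradients, such as restarted Katyusha [20], need only $O(m+mL)$ row operations to halve the error. We do not improve that count. Our last theorem shows that PASKM with $\beta=1$ cannot match it.

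Section 2 describes the methods and our contributions. Section 3 states the results and Section 4 concludes. The longer proofs are in Appendices 1–3.

## 2 Preliminaries & Contributions

### 2.1 Notation and Assumptions

The rows $a_i^T$ of $A$ have unit norm, and $P=\{x: Ax\le b\}$ is nonempty. We write $\mathcal P(x)$ for the projection onto $P$ and $d(x,P)=\|x-\mathcal P(x)\|$. The Hoffman constant $L$ is the smallest number with $d(x,P)\le L\|(Ax-b)^+\|$ for all $x$. It is finite by [6]. Results of [1] are numbered as in its arXiv version.

### 2.2 Sampling and the Function $f(x)$

At a point $y$, draw a uniformly random set $S$ of $\beta$ rows and let $i^*\in S$ maximize $a_i^Ty-b_i$. The *SKM direction* at $y$ is $g=(a_{i^*}^Ty-b_{i^*})^+a_{i^*}$. As in [1], put
$$f(x)=\tfrac12\,\mathbb E_S\max_{i\in S}\big((a_i^Tx-b_i)^+\big)^2 .$$
Let $\mu$ be the largest constant such that $2f(x)\ge\mu\, d(x,P)^2$ for all $x$. Then $\mu_1\le\mu\le1$ by Lemma 3.1, and $\mu=\mu_1$ when $\beta=1$.

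### 2.3 A Common Form of GSKM and PASKM

We analyze the iteration
$$u_0=0,\qquad u_{k+1}=\varphi u_k-\kappa g_k,\qquad y_{k+1}=y_k-\delta g_k+u_{k+1}, \tag{2}$$
where $g_k$ is the SKM direction at $y_k$, computed from a fresh sample. Over all later iterations, $g_k$ moves the iterate by a total of $-sg_k$, where
$$s=\delta+\frac{\kappa}{1-\varphi}.$$
We call $s$ the *effective projection parameter*. If $\kappa=0$, then $\varphi$ plays no role and we set $\varphi=0$.

**GSKM.** For $|\xi|<1$, the method is
$$z_k=x_k-\delta g_k,\qquad x_{k+1}=(1-\xi)z_k+\xi z_{k-1},\qquad z_{-1}=x_0 .$$
(The initialization in [1] adds one ordinary SKM step at the start, which does not increase the distance to $P$.) Taking $y_k=x_k$ and $u_k=x_k-z_{k-1}$ gives (2) with
$$\varphi=-\xi,\qquad \kappa=-\xi\delta,\qquad s=\frac{\delta}{1+\xi}. \tag{3}$$

**PASKM.** For $\alpha,\omega\in[0,1]$, $\gamma>0$ and $v_0=x_0$, the method is
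$$y_k=\alpha v_k+(1-\alpha)x_k,\qquad x_{k+1}=y_k-\delta g_k,\qquad v_{k+1}=\omega v_k+(1-\omega)y_k-\gamma g_k .$$
Taking $u_k=\alpha(v_k-x_k)$ gives (2) with
$$\varphi=\omega(1-\alpha),\qquad \kappa=\alpha(\gamma-\delta),\qquad s=\frac{\alpha\gamma+(1-\alpha)(1-\omega)\delta}{\alpha+(1-\alpha)(1-\omega)}, \tag{4}$$
where $s=\delta$ if $\alpha=0$.

The heavy ball method with step $\kappa$ and momentum $\varphi$ is the case $\delta=0$ of (2).

We call the parameters *admissible* if $0\le\delta<2$, $|\varphi|<1$, $s>0$, and $\varphi\ge0$ whenever $\kappa>0$. For $0<\delta<2$, every instance of (3) and (4) is admissible. The case $\kappa\ge0$, equivalently $s\ge\delta$, is the *extrapolating regime*. It contains GSKM with $\xi\le0$ and PASKM with $\gamma\ge\delta$.

### 2.4 Contributions

Table 1 compares our results with Theorems 3.15, 3.16, 3.22 and 3.23 of [1]. Here $\mu_2=\min\{1,\beta\|A\|^2/m\}\ge\mu_1$. The restrictions in the middle column follow from the hypotheses of those theorems.

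| | Morshed et al. [1] | This work |
|---|---|---|
| GSKM, $\xi<0$: linear convergence | requires $-\xi<2\mu_1/\sqrt{\mu_2}$ | holds if $\delta<2(1+\xi)$, can fail if $\delta>2(1+\xi)$ |
| GSKM, $\xi<0$: rate | no better than SKM | $1-(1-o(1))s(2-s)\mu$, sharp |
| GSKM, $\xi<0$: Cesàro average | $\delta<2(1+\xi)/(1-2\xi)$ | $\delta<2(1+\xi)$ |
| PASKM: linear convergence | requires $\alpha\omega\gamma<\mu_1$, or a special family with rate $1-O(\mu_1^2)$ | holds if $s<2$, can fail if $s>2$ |
| PASKM: rate $1-\Omega(1/(mL))$ | not established | impossible for $\beta=1$ |

*Table 1: Convergence results for GSKM and PASKM.*

## 3 Main Results

We first collect the technical lemmas. We then state the convergence theorem, show that it is sharp, and treat acceleration.

### 3.1 Technical Tools

The first lemma is essentially contained in [1, 5]. We use subgradients because $f$ need not be differentiable when $\beta>1$.

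**Lemma 3.1.** *Let $g$ be the SKM direction at $y$.*

1. *$\langle g,y-x\rangle\ge\|g\|^2$ for every $x\in P$.*
2. *$\mu_1d(y,P)^2\le 2f(y)=\mathbb E\|g\|^2\le d(y,P)^2$.*
3. *$f$ is convex, and $\mathbb E g$ is a subgradient of $f$ at $y$.*

*Proof.* See Appendix 1.

For admissible parameters, define
$$\nu=1-|\varphi|,\qquad t=\varphi\Big(1-\frac\delta s\Big),\qquad \tau=\frac{s|t|}{\nu},\qquad \eta=s\big(2-\max\{s,\delta\}\big).$$
Starting from $w_0=y_0$ and $q_0=0$, let
$$w_{k+1}=w_k-sg_k,\qquad q_{k+1}=\varphi q_k+sg_k,\qquad \bar w_k=w_k+q_k .$$
We abbreviate
$$D_k=\mathbb E\,d(w_k,P)^2,\quad K_k=\mathbb E\|q_k\|^2,\quad G_k=\mathbb E\|g_k\|^2,\quad F_k=2\,\mathbb Ef(\bar w_k),\quad X_k=2\,\mathbb E\langle g_k,q_k\rangle .$$

**Lemma 3.2.** *We have $y_k=w_k+tq_k$, and*
$$D_{k+1}\le D_k-s(2-s)G_k+stX_k, \tag{5}$$
$$K_{k+1}=\varphi^2K_k+s^2G_k+s\varphi X_k, \tag{6}$$
$$\sqrt{D_k}\le\sqrt{G_k/\mu}+|t|\sqrt{K_k}. \tag{7}$$

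*Proof.* See Appendix 1.

The next lemma shows that the cross term $X_k$ telescopes. It therefore costs nothing in either (5) or (6), however large the momentum is.

**Lemma 3.3.** *In the extrapolating regime, with $\lambda=\nu/(1-t)\in[\nu,1]$,*
$$\nu X_k\le F_k-F_{k+1},\qquad F_{k+1}\le(1-\lambda)F_k+\lambda G_k . \tag{8}$$

*Proof.* See Appendix 1.

### 3.2 Convergence Analysis of the GSKM and PASKM Methods

**Theorem 3.4.** *Run (2) with any sample size $1\le\beta\le m$ and any admissible parameters with $s<2$. Put*
$$r=\min\Big\{\frac{\eta\mu}{(1+\sqrt{8\tau\mu})^2},\ \frac\nu2\Big\},\qquad C_0=\max\Big\{2+12\tau,\ \frac\delta s\Big\}.$$

1. *For every $k\ge0$,*
$$\mathbb E\,d(y_k,P)^2\le C_0(1-r)^k\,d(y_0,P)^2 .$$
2. *The iterates converge almost surely to a point of $P$.*
3. *The Cesàro average $\tilde y_k=\frac1k\sum_{j<k}y_j$ satisfies*
$$\mathbb Ef(\tilde y_k)\le\frac{d(y_0,P)^2+2\tau f(y_0)}{2\eta k}.$$

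*Proof.* See Appendix 2.

The hypothesis does not involve $A$, $b$ or $\beta$. For fixed parameters, $r=\eta\mu(1-O(\sqrt\mu))$ as $\mu\to0$.

**Corollary 3.4.1 (GSKM).** *Let $-1<\xi\le0$ and $0<\delta<2(1+\xi)$. Then GSKM satisfies Theorem 3.4 with*
$$s=\frac{\delta}{1+\xi},\qquad \eta=s(2-s),\qquad \nu=1+\xi,\qquad \tau=\frac{s\xi^2}{1+\xi}.$$

**Corollary 3.4.2 (PASKM).** *Let $0<\delta<2$. PASKM converges linearly whenever the weighted mean $s$ in (4) is less than $2$. In particular, it does so for all $0<\gamma<2$ and all $\alpha,\omega\in[0,1]$. The bound for $y_k$ in Part 1 also holds for $x_{k+1}$.*

*Proof.* Substitute (3) and (4). The last assertion follows from $d(x_{k+1},P)\le d(y_k,P)$, a consequence of Lemma 3.1(1). ∎

For $\xi<0$, the coefficient $s(2-s)$ exceeds the SKM coefficient $\delta(2-\delta)$ exactly when $s<2-\delta$. Thus moderate extrapolation helps for $\delta<1$, and extrapolation hurts in the worst case for $\delta\ge1$. This agrees with the pattern reported in [1] for random systems with $\delta=0.2,0.5,0.8,1.5$. For $\delta<1$ the best first-order choice is $\xi=\delta-1$, which gains the factor $1/(\delta(2-\delta))$ over SKM with the same $\delta$. For $0<\xi<1$, Theorem 3.4 recovers the rate of [1, Theorem 3.14] to first order.

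**Remark 3.5.** The proof uses only the properties in Lemma 3.1, with $\mu>0$ in place of $\mu_1$. It therefore applies to projections onto arbitrary closed convex sets that satisfy this error bound, including equations and blocks of equations. For the heavy ball method it gives a mean-square linear rate whenever $0\le\varphi<1$ and $0<\kappa<2(1-\varphi)$.

### 3.3 Sharpness of the Parameter Range and the Rate

For a given system and starting point, let
$$\varrho=\limsup_{k\to\infty}\big(\mathbb E\,d(y_k,P)^2\big)^{1/k}.$$

**Theorem 3.6.** *Fix $\beta$ and admissible parameters. For all large $m$ there are a consistent $m\times2$ system with $\mu=\beta/m$ and a starting point such that*
$$\varrho=1-s(2-s)\mu+O(\mu^2).$$
*If $s>2$, then $\mathbb E\,d(y_k,P)^2\to\infty$ on these systems.*

*Proof.* See Appendix 2.

Hence the threshold $s=2$ is exact for every $\beta$. In the extrapolating regime, the coefficient $\eta$ in Theorem 3.4 is exact as well.

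### 3.4 Limits of Acceleration

The systems in Theorem 3.6 have $L=1$, where the rates $1-1/(mL^2)$ and $1-1/(mL)$ coincide. Acceleration concerns large $L$, with parameters tuned to $m$ and $L$. On equations such tuning takes $s$ far above $2$. The next theorem shows that it cannot succeed on inequalities, even when the size of the system is fixed.

**Theorem 3.7.** *Let $\beta=1$ and $0<\delta_0<1$. There are $m$, $n$ and $C$, depending only on $\delta_0$, with the following property. For every $L\ge1$ and all admissible parameters with $\varphi\ge0$, there are a consistent $m\times n$ system with Hoffman constant $L$ and a starting point such that:*

1. *$\varrho\ge1-C/L^2$ if $\delta_0\le\delta\le2-\delta_0$;*
2. *$\varrho\ge1-\max\{C/L^2,\ 8\sqrt{\delta_0}/(mL)\}$ for every $\delta$.*

*Proof.* See Appendix 3.

By Part 1, PASKM with a fixed $\delta$ has the same quadratic dependence on $L$ as SKM, however $\alpha,\omega,\gamma$ are chosen from $m,n,L$. By Part 2, with $\delta_0$ small and then $L$ large, tuning $\delta$ as well cannot give the rate $1-c/(mL)$ for any absolute constant $c>0$.

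## 4 Conclusion

The mean-square convergence of GSKM and PASKM on all consistent systems is decided by whether $s$ lies below or above $2$. In the extrapolating regime, their worst-case rate equals that of SKM with parameter $s$, to first order. Momentum can therefore compensate for a small projection parameter, but it does not reproduce the acceleration available for equations.

**Future Research.** We have not treated the boundary $s=2$, and we do not claim that the rate is sharp when $s<\delta$. Theorem 3.7 is limited to $\beta=1$ and constant parameters. It also leaves open a partial acceleration when $\delta$ tends to $0$ or $2$.

## Appendix 1

**Proof of Lemma 3.1.** For $x\in P$ we have $a_{i^*}^T(y-x)\ge a_{i^*}^Ty-b_{i^*}$. Multiplying by $(a_{i^*}^Ty-b_{i^*})^+$ gives Part 1.

Every positive residual is at most $d(y,P)$. Also, the maximum over $S$ is at least the average over $S$, so $2f(y)\ge\|(Ay-b)^+\|^2/m$. This gives Part 2.

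For fixed $S$, the function inside the expectation defining $f$ is a maximum of differentiable convex functions, and $g$ is the gradient of one that attains the maximum at $y$. Averaging the subgradient inequality over $S$ gives Part 3. ∎

**Proof of Lemma 3.2.** By induction, $u_k=-(\kappa/s)q_k$. Since $\kappa=(s-\delta)(1-\varphi)$, we have $s(1-t)=\delta+\kappa$ and $t(1-\varphi)=\varphi\kappa/s$. Hence both $y_k$ and $w_k+tq_k$ have the increment $-(\delta+\kappa)g_k-(\varphi\kappa/s)q_k$. They agree at $k=0$, so they agree for all $k$.

Next,
$$d(w_{k+1},P)^2\le\|w_k-sg_k-\mathcal P(w_k)\|^2=d(w_k,P)^2-2s\langle g_k,y_k-\mathcal P(w_k)\rangle+2st\langle g_k,q_k\rangle+s^2\|g_k\|^2 .$$
Lemma 3.1(1) now gives (5). Expanding $\|q_{k+1}\|^2$ gives (6). Finally, $d(w_k,P)\le d(y_k,P)+|t|\|q_k\|$ and $\mu\,\mathbb E\,d(y_k,P)^2\le G_k$, so Minkowski's inequality gives (7). ∎

**Proof of Lemma 3.3.** Here $0\le t\le\varphi<1$. Condition on the samples drawn before iteration $k$, and consider the convex function $h(z)=f(w_k+zq_k)$ of a real variable. Since $\bar w_{k+1}=w_k+\varphi q_k$,
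$$h(t)=f(y_k),\qquad h(\varphi)=f(\bar w_{k+1}),\qquad h(1)=f(\bar w_k).$$
By Lemma 3.1(3), the conditional mean of $\langle g_k,q_k\rangle$ is a subgradient of $h$ at $t$. It is therefore at most
$$\frac{h(1)-h(t)}{1-t}\le\frac{h(1)-h(\varphi)}{1-\varphi}.$$
Moreover, $\varphi=(1-\lambda)+\lambda t$, so $h(\varphi)\le(1-\lambda)h(1)+\lambda h(t)$. Taking expectations proves (8). ∎

## Appendix 2

**Proof of Theorem 3.4.** Write $d_0=d(y_0,P)$. If $t=0$, then $y_k=w_k$, and (5) and (7) give $D_{k+1}\le D_k-\eta G_k\le(1-\eta\mu)D_k$. This proves Part 1 and the bound $\eta\sum_kG_k\le d_0^2$. Now assume $t\ne0$.

*Case 1: $s>\delta$.* Here $0<t\le\varphi$ and $\eta=s(2-s)$. Put $\varepsilon=\sqrt{8\tau\mu}$ and
$$c_1=\frac{2r}{\nu}\Big(1+\frac1\varepsilon\Big)t^2,\qquad c_2=\frac{s(t+c_1\varphi)}{\nu},\qquad c_3=\frac{2rc_2}{\lambda}\le c_2 .$$
Define $\Phi_k=D_k+c_1K_k+(c_2+c_3)F_k$.

Add (5) to $c_1$ times (6). The cross term is $c_2\nu X_k$, which is at most $c_2(F_k-F_{k+1})$ by (8). Using the second inequality of (8) and $1-\varphi^2\ge\nu$, we obtain
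$$\Phi_{k+1}-\Phi_k\le-(\eta-c_1s^2-2rc_2)G_k-c_1\nu K_k-2rc_2F_k. \tag{9}$$
By (7), $D_k\le(1+\varepsilon)G_k/\mu+(1+1/\varepsilon)t^2K_k$. Since $r\le\nu/2$, it follows that
$$r\Phi_k\le\frac{r(1+\varepsilon)}{\mu}G_k+c_1\nu K_k+2rc_2F_k. \tag{10}$$
Using $s<2$, $2r\le\nu$ and $t<1$, we also have
$$c_1s^2+2rc_2\le3sc_1+2r\tau\le8r\tau\Big(1+\frac1\varepsilon\Big)=\frac{r}{\mu}(\varepsilon^2+\varepsilon).$$
As $r(1+\varepsilon)^2\le\eta\mu$, adding (9) and (10) gives $\Phi_{k+1}\le(1-r)\Phi_k$.

We next bound $\Phi_0$. From $r\le\nu/2$ and $r\le2s\mu$ we get
$$\frac{2r}\nu\le\sqrt{\frac{2r}\nu}\le\frac{\varepsilon}{\sqrt{2t}} .$$
Hence $c_1\le t^2+t^2/\sqrt{2t}\le2t$ and $c_2\le3\tau$. Since $K_0=0$ and $F_0\le d_0^2$, we have $\Phi_0\le(1+6\tau)d_0^2$.

Thus $D_k\le(1-r)^k\Phi_0$. The function $d(\cdot,P)^2$ is convex, and $\bar w_{k+1}=\varphi\bar w_k+\nu w_k$. Because $2\varphi+\nu\le2(1-r)$, induction gives $\mathbb E\,d(\bar w_k,P)^2\le2(1-r)^k\Phi_0$. Part 1 follows from $y_k=(1-t)w_k+t\bar w_k$.

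Also, (5) and (8) give $\eta G_k\le(D_k+\tau F_k)-(D_{k+1}+\tau F_{k+1})$. Therefore
$$\eta\sum_kG_k\le d_0^2+2\tau f(y_0). \tag{11}$$

*Case 2: $s<\delta$.* Here $\eta=s(2-\delta)$. Put $\chi=\delta/s-1>0$, so that $t=-\chi\varphi$, and let $\Phi_k=D_k+\chi K_k$. The cross terms in (5) and (6) cancel, which leaves
$$\Phi_{k+1}\le\Phi_k-\eta G_k-\chi\nu K_k .$$
Since $\Phi_0=d_0^2$, this implies (11). By (7) and the Cauchy–Schwarz inequality,
$$D_k\le\Big(\frac1{\eta\mu}+\frac{2\chi\varphi^2}{\nu}\Big)\Big(\eta G_k+\frac{\chi\nu}2K_k\Big).$$
We have $2\chi\varphi^2/\nu\le2\tau/s\le4\tau/\eta$, so the first factor is at most $1/r$. Together with $r\le\nu/2$, this gives $\Phi_{k+1}\le(1-r)\Phi_k$. Part 1 follows from
$$\mathbb E\,d(y_k,P)^2\le\big(\sqrt{D_k}+|t|\sqrt{K_k}\big)^2\le(1+\chi\varphi^2)\Phi_k\le\frac\delta s\,\Phi_k .$$

In all cases, Part 3 follows from (11) and the convexity of $f$. By Part 1 and Lemma 3.1(2), $\sum_k\mathbb E\|g_k\|<\infty$. Hence, almost surely, $w_k$ converges and $q_k\to0$. The limit lies in $P$ by Part 1 and Fatou's lemma, which proves Part 2. ∎

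**Proof of Theorem 3.6.** Take the rows $x_1\le0$ and $-x_1\le0$, together with $m-2$ copies of $x_2\le0$. Let $p=\beta/m\le1/3$. A given row is sampled with probability $p$, and the sample avoids the first two rows with probability at least $1-2p$. Hence
$$2f(x)\ge px_1^2+(1-2p)(x_2^+)^2\ge p\,d(x,P)^2,$$
with equality at $(1,0)$. Thus $\mu=p$.

Start at $(1,0)$. The second coordinate remains zero. In the first coordinate,
$$g_k=B_ky_k,\qquad y_0=1, \tag{12}$$
where the $B_k$ are independent Bernoulli variables with mean $p$.

By Lemma 3.2, the vector $(\mathbb Ew_k^2,\mathbb Ew_kq_k,\mathbb Eq_k^2)$ starts at $e_1$ and is multiplied at each step by $\operatorname{diag}(1,\varphi,\varphi^2)+pZ$. Here $Z$ does not depend on $p$, and $Z_{11}=-s(2-s)$. At $p=0$, the eigenvalue $1$ is simple and strictly dominant. For small $p$, the dominant eigenvalue is therefore $\Lambda=1-s(2-s)p+O(p^2)$, with spectral projector $e_1e_1^T+O(p)$. Since $y_k=w_k+tq_k$, we conclude that $\Lambda^{-k}\,\mathbb Ey_k^2\to1+O(p)$. ∎

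## Appendix 3

Throughout this appendix, $\beta=1$, $\varphi\ge0$ and $\nu=1-\varphi$. We write $c=\delta+\kappa=\varphi\delta+\nu s>0$.

The system in Theorem 3.7 consists of three homogeneous blocks on disjoint sets of variables. A block started at zero remains at zero, so we can study each block separately.

### The scalar block

This block consists of the two rows $\pm x\le0$. Started at $1$, it follows (12) with $p=1/m$.

**Lemma A.1.** *In (12), suppose that $p\le1/4$, $s>2$ and $\sum_k\mathbb Ey_k^2<\infty$. Then $c<2$ and $\nu(s-2)<2c(2-c)p$.*

*Proof.* Put $Y=\sum_k\mathbb Ey_k^2$, $U=\sum_k\mathbb Eu_k^2$ and $X=2\varphi\sum_k\mathbb Ey_ku_k$. These are finite because $\varphi<1$. Note that $w_k=y_k+\varphi u_k/\nu$. Summing the expected increments of $w_k^2$, $u_k^2$ and $y_k^2$ gives, respectively,
$$-1=s(s-2)pY-\frac{sp}{\nu}X,\qquad (1-\varphi^2)U=\kappa p(\kappa Y-X),$$
$$-1=-c(2-c)pY+\varphi^2U+(1-cp)X .$$
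Since $0<\kappa\le c$, we obtain
$$\nu(s-2)Y<X\le cY,\qquad (1-cp)X<c(2-c)pY .$$
If $cp\ge1$, these imply $1-cp<(2-c)p$, that is, $p>1/2$. Hence $cp<1$. Then $X>0$ forces $c<2$, so $1-cp\ge1/2$, and the claim follows. ∎

### The slow block

This block has the four rows $(\pm\sqrt{1-\theta^2},\pm\theta)$, where $\theta^2=1/(2L^2)$. Put $\mu=1/(mL^2)$. The block contributes $\frac2m\big((1-\theta^2)x_1^2+\theta^2x_2^2\big)$ to $2f$, so its error bound constant is $\mu$.

**Lemma A.2.** *Started at $(0,1)$, this block has $\varrho\ge1-2\min\{2s\mu,\sqrt{\nu s\mu}\}$.*

*Proof.* The rows occur in opposite pairs, so the mean SKM direction is linear in the iterate. The means $(\bar y_k,\bar u_k)$ of the second coordinates start at $(1,0)$ and are multiplied at each step by
$$Q=\begin{pmatrix}1-c\mu&\varphi\\-\kappa\mu&\varphi\end{pmatrix}.$$
We claim that $\limsup|\bar y_k|^{1/k}$ is the spectral radius of $Q$. This is immediate if $\varphi=0$. Otherwise both off-diagonal entries are nonzero, so every entry of $Q^k$ is a fixed linear combination of $\bar y_k,\bar y_{k+1},\bar y_{k+2}$.

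Write the eigenvalues as $1-\rho_1$ and $1-\rho_2$, with $|\rho_1|\le|\rho_2|$. Then $\rho_1\rho_2=\nu s\mu$ and $\rho_1+\rho_2=\nu+c\mu\ge\nu$. Hence $|\rho_1|\le\min\{2s\mu,\sqrt{\nu s\mu}\}$. The lemma follows from $\mathbb E\,d(y_k,P)^2\ge\bar y_k^2$. ∎

### The rotating block

This is the only block that does not encode equations. Whether one of its constraints is violated depends on the preceding projections, and as a result the time-averaged SKM direction is not a gradient field. It exerts a torque, which makes weakly damped momentum unstable. We carry out the averaging by the classical perturbed test function method [21].

Let $J\ge4$ be even, let $N\ge1$, and let $0<\sigma\le1$. The variables are $\zeta\in\mathbb R^J$ and $x\in\mathbb R^2$, and we write $o=\sigma x$. Let $R_j$ be the rotation by $2\pi j/J$, and put
$$d_{j1}=R_je_1,\qquad d_{j2}=\tfrac12R_je_2,\qquad \ell_{ji}=\langle d_{ji},o\rangle .$$
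For each $j=1,\dots,J$, the block contains:

- $N$ copies of each of the rows $\zeta_j\le0$ and $-\zeta_j\le0$;
- the two *coupling rows* $\zeta_j+\ell_{ji}\le0$, $i=1,2$, normalized to unit length.

Suppose each of these $2J(N+1)$ rows is selected with probability $p_0$, where $Np_0\ge1/(4J+6)$.

The only feasible point of the block is $0$. Its contribution to $2f$ is at least $p_0W$, where $W=\|\zeta\|^2+\frac12\sum_j((\zeta_j+\ell_{j1})^+)^2$. Since $\|o\|^2\le\frac J4\|o\|^2=\sum_j(\ell_{j1}^+)^2\le4W$, its error bound constant is at least $p_0\sigma^2/5$.

**Lemma A.3.** *There are $J$, $N$ and $0<\varepsilon\le1/2$, depending only on $\delta_0$, with the following property. Suppose that*
$$\delta_0\le\delta\le2-\delta_0,\qquad 0<\kappa\le\varepsilon,\qquad \nu\le\sigma^2=\varepsilon\kappa .$$
*If the block is started with $\zeta_0=0$ and $\|o_0\|=1$, then $\sum_k\mathbb E\|y_k\|^2=\infty$.*

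*Proof.* For planar vectors write $a\times a'=a_1a_2'-a_2a_1'$. Constants denoted by $C$ or $O(\cdot)$ depend only on $\delta_0$. We use $k$ for time and $j$ for coordinates.

*Step 1: the averaged torque.* Define
$$T_j(z,o)=\sum_{i=1}^2(z+\ell_{ji})^+\,(o\times d_{ji}),\qquad \chi_j(z,o)=\sum_{l\ge0}\big[T_j((1-\delta)^lz,o)-T_j(0,o)\big].$$
Then $\chi_j(0,o)=0$ and
$$\chi_j(z,o)-\chi_j((1-\delta)z,o)=T_j(z,o)-T_j(0,o). \tag{13}$$
The quantity $(z+a)^+-a^+$ is bounded by $|z|$ in absolute value. When $a$ is replaced by $a'$, it changes by at most $2\min\{|z|,|a-a'|\}\le2\sqrt{|z||a-a'|}$. Summing geometric series gives
$$\begin{aligned}|\chi_j(z',o)-\chi_j(z,o)|&\le C\|o\|\,|z'-z|,\\ |\chi_j(z,o')-\chi_j(z,o)|&\le C\|o\|\sqrt{|z|\,\|o'-o\|}+C|z|\,\|o'-o\|.\end{aligned} \tag{14}$$
The vectors $d_{ji}$ occur in opposite pairs, and $\sum_jd_{ji}d_{ji}^T$ is a multiple of the identity. Hence
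$$\sum_jT_j(0,o)=\tfrac12\,o\times\sum_{j,i}d_{ji}d_{ji}^To=0. \tag{15}$$

We claim that $J$ can be chosen so that, for some $c_*>0$ depending only on $\delta_0$,
$$\Theta(o):=\sum_j\sum_{i=1}^2\chi_j(-\delta\ell_{ji}^+,o)\ge c_*\|o\|^2 . \tag{16}$$
Consider the summand with $R_j=I$ on the circle $o=(\cos\phi,\sin\phi)$. There $\ell_1=\cos\phi$, $\ell_2=\frac12\sin\phi$ and $o\times d_i=d\ell_i/d\phi$. Terms that involve only one $\ell_i$ integrate to zero over the circle. The integral of the summand is therefore $\sum_{l\ge0}\mathcal I(\delta(1-\delta)^l)$, where
$$\mathcal I(a)=\oint(\ell_1-a\ell_2^+)^+\,d\ell_1+(\ell_2-a\ell_1^+)^+\,d\ell_2 .$$
By Green's theorem, $\mathcal I(a)$ equals $a$ times the difference between the areas of the sectors $\{\ell_2>0,\ \ell_1>a\ell_2\}$ and $\{\ell_1>0,\ \ell_2>a\ell_1\}$ of the ellipse $\ell_1^2+4\ell_2^2\le1$. Thus
$$\mathcal I(a)=\frac a4\Big(\arctan2a-\arctan\frac a2\Big)>0\qquad\text{for all }a\neq0 .$$
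So the integral is at least $\mathcal I(\delta)$, which is bounded away from zero on $[\delta_0,2-\delta_0]$. For $\|o\|=1$, the quantity $2\pi\Theta(o)/J$ is a Riemann sum for this integral. The integrand is uniformly continuous in $(\delta,\phi)$, and $\Theta$ is positively homogeneous of degree two. This proves (16) for a large even $J$, which we now fix.

*Step 2: the variables $\zeta$ are small.* Suppose, for a contradiction, that $\sum_k\mathbb E\|y_k\|^2<\infty$. For a random sequence write $\|z\|_*=(\sum_k\mathbb E\|z_k\|^2)^{1/2}$, and put $\Omega=\|o\|_*\in[1,\infty)$. The sequences $g$ and $u$ also have finite norm, so all the sums below converge absolutely.

Let $g_k^\zeta$ and $u_k^\zeta$ denote the $\zeta$-components, and put $\psi=\varphi\delta/c\in[0,1)$. Eliminating $g_k^\zeta$ from (2) gives $u_{k+1}^\zeta=\psi u_k^\zeta+\frac\kappa c(\zeta_{k+1}-\zeta_k)$. As $\zeta_0=0$,
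$$u_k^\zeta=\frac\kappa c\Big(\zeta_k-(1-\psi)\sum_{l<k}\psi^{k-1-l}\zeta_l\Big),\qquad\text{so}\qquad \|u^\zeta\|_*\le C\varepsilon\|\zeta\|_* . \tag{17}$$

Let $\hat\zeta_k=\zeta_k-\delta g_k^\zeta$, so that $\zeta_{k+1}=\hat\zeta_k+u_{k+1}^\zeta$. In passing from $\zeta_k$ to $\hat\zeta_k$, the $j$-th coordinate $z$ becomes:

- $(1-\delta)z$, with probability $Np_0$;
- $z-\delta_i(z+\ell_{ji})^+$, with probability $p_0$ for each $i=1,2$, where $\delta_i=\delta/(1+\sigma^2\|d_{ji}\|^2)$;
- $z$ otherwise.

With $e=(z+\ell_{ji})^+$, the second move changes $z^2$ by
$$-\delta_i(2-\delta_i)e^2+2\delta_ie\,\ell_{ji}\le\frac{\delta}{2-\delta}\,\ell_{ji}^2 .$$
Also $\|\zeta_{k+1}\|^2-\|\hat\zeta_k\|^2\le2\|\zeta_{k+1}\|\|u_{k+1}^\zeta\|$. Summing the expected increments of $\|\zeta_k\|^2$ and using (17), we obtain
$$Np_0\,\delta(2-\delta)\|\zeta\|_*^2\le Cp_0\Omega^2+C\varepsilon\|\zeta\|_*^2 .$$
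Since $Np_0\ge1/(4J+6)$, for small $\varepsilon$ this yields
$$\|\zeta\|_*\le CN^{-1/2}\,\Omega. \tag{18}$$

*Step 3: the total torque is small.* Let $V_k$ and $H_k$ be $\sigma$ times the $x$-components of $u_k$ and $g_k$. Then
$$V_{k+1}=\varphi V_k-\kappa H_k,\qquad o_{k+1}=o_k-\delta H_k+V_{k+1},\qquad V_0=0 .$$
We have $\|H_k\|\le\sigma^2(\|\zeta_k\|+\|o_k\|)$, so $\|H\|_*\le C\sigma^2\Omega$. Summing the expected increments of $\langle o_k,V_k\rangle$ and of $o_k\times V_k$ gives
$$\|V\|_*^2=\sum_k\mathbb E\big[\nu\langle o_k,V_k\rangle+\kappa\langle o_k,H_k\rangle+\delta\langle H_k,V_{k+1}\rangle\big],$$
$$\kappa\sum_k\mathbb E[o_k\times H_k]=-\sum_k\mathbb E\big[\nu\,o_k\times V_k+\delta H_k\times V_{k+1}\big].$$
Recall that $\nu\le\sigma^2=\varepsilon\kappa$. The first identity gives $\|V\|_*^2\le C\sigma^2\Omega\|V\|_*+C\kappa\sigma^2\Omega^2$. Hence
$$\|V\|_*\le C\sigma\sqrt\kappa\,\Omega,\qquad \|(o_{k+1}-o_k)_k\|_*\le C\varepsilon\Omega. \tag{19}$$
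The second identity then gives $|\sum_k\mathbb E[o_k\times H_k]|\le C\sigma^2\sqrt\varepsilon\,\Omega^2$.

Put $\mathcal T_k=\sum_jT_j(\zeta_{k,j},o_k)$. The conditional mean of $o_k\times H_k$ is
$$\sigma^2p_0\Big[\mathcal T_k+O\big(\sigma^2\|o_k\|(\|\zeta_k\|+\|o_k\|)\big)\Big],$$
where the error comes from normalizing the coupling rows. Since $1/p_0\le CN$, we conclude that
$$\Big|\sum_k\mathbb E\,\mathcal T_k\Big|\le CN\sqrt\varepsilon\,\Omega^2. \tag{20}$$

*Step 4: the contradiction.* Let $\Psi_k=\sum_j\chi_j(\zeta_{k,j},o_k)$ and $\hat\Psi_k=\sum_j\chi_j(\hat\zeta_{k,j},o_k)$. Then $\Psi_0=0$ and $\mathbb E\Psi_k\to0$. By (14), (17)–(19) and the Cauchy–Schwarz inequality,
$$\Big|\sum_k\mathbb E[\hat\Psi_k-\Psi_k]\Big|\le\sum_k\mathbb E|\Psi_{k+1}-\hat\Psi_k|\le C\sqrt\varepsilon\,\Omega^2. \tag{21}$$
On the other hand, the transition probabilities in Step 2 and (13)–(15) show that the conditional mean of $\hat\Psi_k-\Psi_k$ is
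$$-Np_0\,\mathcal T_k+p_0\Big[\Theta(o_k)+O\big(\|\zeta_k\|\|o_k\|+\sigma^2\|o_k\|^2\big)\Big].$$
Take expectations, sum over $k$ and divide by $p_0$. From (16), (18), (20) and (21) we obtain
$$c_*\Omega^2\le C\big(N^{-1/2}+N^2\sqrt\varepsilon\big)\Omega^2 .$$
Choosing first $N$ large and then $\varepsilon$ small makes this impossible. ∎

### Proof of Theorem 3.7

Take $J,N,\varepsilon$ from Lemma A.3. Combine the three blocks, repeating every row of the rotating block $M$ times. Then
$$m=2J(N+1)M+6,\qquad n=J+5,\qquad p_0=M/m,$$
and $Np_0\ge1/(4J+6)$. Fix $M\ge5$ so that $4/m\le\min\{\varepsilon,\delta_0\}$.

Let $\mu=1/(mL^2)$. The feasible region is $\{0\}$, and both $2f$ and $d(\cdot,P)^2$ are sums over the blocks. The three error bound constants are $1/m$, $\mu$, and at least $p_0\sigma^2/5$. So the Hoffman constant is exactly $L$ provided that $p_0\sigma^2\ge5\mu$. This holds for $\sigma=1$, which we use except in Case 2 below.

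If $s\le2+1/\varepsilon$, Lemma A.2 gives $\varrho\ge1-C\mu$. Assume therefore that $s>2+1/\varepsilon\ge4$. Then $\nu\le\varepsilon\kappa$ and $\kappa\le\nu s\le2\kappa$.

If $\sum_k\mathbb Ey_k^2=\infty$ on the scalar block, then $\varrho\ge1$ there and we are done. Otherwise Lemma A.1 gives $c<2$ and
$$\kappa\le\nu s\le2\nu(s-2)<\frac{4c(2-c)}m\le\frac4m\le\varepsilon. \tag{22}$$

*Case 1: $p_0\varepsilon\kappa<5\mu$.* Then $\sqrt{\nu s\mu}\le\mu\sqrt{10/(p_0\varepsilon)}$, and Lemma A.2 gives $\varrho\ge1-C\mu$.

*Case 2: $p_0\varepsilon\kappa\ge5\mu$ and $\delta_0\le\delta\le2-\delta_0$.* Take $\sigma^2=\varepsilon\kappa$. The Hoffman constant is still $L$, and Lemma A.3 gives $\varrho\ge1$. This completes Part 1.

*Case 3: $\delta\notin[\delta_0,2-\delta_0]$.* By (22), $c(2-c)\le\delta(2-\delta)+2\kappa\le4\delta_0$, and hence $\nu s\le16\delta_0/m$. Lemma A.2 gives $\varrho\ge1-8\sqrt{\delta_0}/(mL)$. This completes Part 2. ∎

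## References

[1] M. S. Morshed, M. S. Islam, M. Noor-E-Alam. Sampling Kaczmarz Motzkin method for linear feasibility problems: generalization & acceleration. arXiv:2002.07321.

[2] T. Strohmer, R. Vershynin. A randomized Kaczmarz algorithm with exponential convergence. *J. Fourier Anal. Appl.* 15, 2009.

[3] D. Leventhal, A. S. Lewis. Randomized methods for linear constraints: convergence rates and conditioning. *Math. Oper. Res.* 35, 2010.

[4] T. S. Motzkin, I. J. Schoenberg. The relaxation method for linear inequalities. *Canad. J. Math.* 6, 1954.

[5] J. A. De Loera, J. Haddock, D. Needell. A sampling Kaczmarz–Motzkin algorithm for linear feasibility. *SIAM J. Sci. Comput.* 39, 2017.

[6] A. J. Hoffman. On approximate solutions of systems of linear inequalities. *J. Res. Nat. Bur. Standards* 49, 1952.

[7] J. Liu, S. J. Wright. An accelerated randomized Kaczmarz algorithm. *Math. Comp.* 85, 2016.

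[8] R. Gower, F. Hanzely, P. Richtárik, S. Stich. Accelerated stochastic matrix inversion: general theory and speeding up BFGS rules for faster second-order optimization. *NeurIPS*, 2018.

[9] M. S. Morshed, M. S. Islam, M. Noor-E-Alam. Accelerated sampling Kaczmarz Motzkin algorithm for the linear feasibility problem. arXiv:1902.03502.

[10] M. S. Morshed, M. Noor-E-Alam. Heavy ball momentum induced sampling Kaczmarz Motzkin methods for linear feasibility problems. arXiv:2009.08251.

[11] M. S. Morshed, M. Noor-E-Alam. Sketch & project methods for linear feasibility problems: greedy sampling & momentum. arXiv:2012.02913.

[12] N. Loizou, P. Richtárik. Momentum and stochastic momentum for stochastic gradient, Newton, proximal point and subspace descent methods. *Comput. Optim. Appl.* 77, 2020.

[13] E. Ghadimi, H. R. Feyzmahdavian, M. Johansson. Global convergence of the heavy-ball method for convex optimization. *European Control Conference*, 2015.

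[14] Yu. Nesterov, V. Shikhman. Quasi-monotone subgradient methods for nonsmooth convex minimization. *J. Optim. Theory Appl.* 165, 2015.

[15] O. Sebbouh, R. M. Gower, A. Defazio. Almost sure convergence rates for stochastic gradient descent and stochastic heavy ball. *COLT*, 2021.

[16] A. Defazio, X. Yang, H. Mehta, K. Mishchenko, A. Khaled, A. Cutkosky. The road less scheduled. *NeurIPS*, 2024.

[17] G. Zames, P. L. Falb. Stability conditions for systems with monotone and slope-restricted nonlinearities. *SIAM J. Control* 6, 1968.

[18] R. Kidambi, P. Netrapalli, P. Jain, S. Kakade. On the insufficiency of existing momentum schemes for stochastic optimization. *ICLR*, 2018.

[19] M. Assran, M. Rabbat. On the convergence of Nesterov's accelerated gradient method in stochastic settings. *ICML*, 2020.

[20] Z. Allen-Zhu. Katyusha: the first direct acceleration of stochastic gradient methods. *J. Mach. Learn. Res.* 18, 2018.

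[21] H. J. Kushner. *Approximation and Weak Convergence Methods for Random Processes.* MIT Press, 1984.
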